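\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PROB}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The acceptance-complement method without a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Devroye recently showed that the acceptance-complement method yields exact
random variates in uniformly bounded time for every log-concave density, given
a mode and a black box for the density. We give a short proof of this theorem
that needs no partition, no refined tail bound and no numerical search for
parameters. The lower bound is a single rectangle, and the proposal is one of
nine ratios of uniform random variables. The resulting generator uses only
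arithmetic and comparisons, and it evaluates the density at most $11$ times
instead of $16$.
\end{abstract}

\keywords{Random variate generation, Acceptance-complement method,
Rejection method, Log-concave distributions, One-liners}
\subjclass[2020]{65C10, 65C05}

\maketitle

\section{The acceptance-complement method}\label{sec:method}

Let $f$ be a density on $\RR$. The method of Kronmal and Peterson
\cite{KP1,KP2} produces a random variate with density $f$ from two
ingredients:
\begin{itemize}
\item[(i)] a function $r$ with $0\le r\le f$ and $\int r>0$;
\item[(ii)] a density $q$ with $q\ge f-r$.
\end{itemize}
One must be able to evaluate both functions and to sample from $q$ and
$r/\int r$. The standard proof of validity is recalled in the appendix.

\begin{algorithm}[H]
\caption{Acceptance-complement with proposal $q$ and lower bound $r$}
\label{alg:generic}
\begin{algorithmic}[1]
\State draw $Y$ from $q$ and, independently, $U$ uniformly from $(0,1)$
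\If{$Uq(Y)\le f(Y)-r(Y)$}
\State return $Y$
\Else
\State return an independent draw from $r/\int r$
\EndIf
\end{algorithmic}
\end{algorithm}

We work in the usual model \cite{D86}, in which real numbers are exact and one
unit of time is charged for an arithmetic operation, a comparison, a new
independent uniform variate, or an evaluation of $f$. If $q$ and $r$ can be
handled without loops, then Algorithm \ref{alg:generic} has a deterministic
time bound, which the rejection method lacks. Greaves \cite{Greaves} used this
feature to obtain extended one-liners, in the sense of \cite{D96}, for the
gamma, Poisson and binomial laws.

Devroye \cite[Theorem 1]{D26} proved that one such algorithm serves all
log-concave densities with a known mode. He starts from the exponential
envelope of \cite{D84}, sharpens it by an extremal argument, and brackets $f$
on a partition into $16$ intervals by step functions with fitted exponential
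tails. The area between the brackets is then bounded by a function of the mesh
and the number of intervals, and these parameters are chosen numerically to
bring it below one.

That precision is needed because a single candidate has to account for all of
$f-r$. In this note, the proposal is selected from a fixed number of
candidates. Its density is still explicit, and very crude bounds on $f$ now
suffice: the area between ours is $31/8$. Condition (ii) reduces to summing a
geometric series.

\section{A universal generator for log-concave densities}\label{sec:main}

A density $f:\RR\to[0,\infty)$ is log-concave if
$f(tx+(1-t)y)\ge f(x)^tf(y)^{1-t}$ for all $x,y\in\RR$ and $0<t<1$. A mode is
any point at which $f$ is maximal. The support may be bounded, and the mode
may be one of its endpoints.

\begin{theorem}\label{thm:main}
There is one acceptance-complement algorithm that, for every log-concave
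density $f$ on $\RR$, turns a mode $m$ and a black box for $f$ into a random
variate with density $f$, in time bounded by an absolute constant. It calls
the black box at most $11$ times.
\end{theorem}

\begin{proof}
Put $M=f(m)$ and $g(x)=f(m+x/M)/M$. Then $g$ is a log-concave density with
$g\le g(0)=1$, and it is enough to generate $X$ with density $g$ and return
$m+X/M$. For $0<t<1$, log-concavity gives $g(tz)\ge g(z)^t$ and
$g((1-t)z)\ge g(z)^{1-t}$. Multiplying these, we get
\begin{equation}\label{eq:sub}
g(x+y)\le g(x)g(y)\qquad\text{whenever } xy\ge0 .
\end{equation}

\emph{An upper bound.} For $x>0$, the arithmetic-geometric mean inequality
and \eqref{eq:sub} give
\[
1\ge\int_0^x\frac{g(y)+g(x-y)}{2}\,dy\ge x\sqrt{g(x)} .
\]
The case $x<0$ is symmetric, so that
\begin{equation}\label{eq:upper}
g\le 4h,\qquad\text{where}\quad h(x)=\frac{1}{4\max(1,x^2)} .
\end{equation}
If $U,V$ are independent and uniform on $(0,1)$, then $(2U-1)/V$ has density
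$\int_0^1\frac v2\,\mathbf 1_{\{|x|v\le1\}}\,dv=h(x)$.

\emph{A lower bound.} Since $g\le1$, at least half of the mass lies outside
$[-1/4,1/4]$. Thus, by \eqref{eq:sub},
\[
\tfrac12\le\int_0^\infty\bigl(g(\tfrac14+y)+g(-\tfrac14-y)\bigr)\,dy
\le\max\bigl(g(\tfrac14),g(-\tfrac14)\bigr).
\]
Set $S=1$ if $g(1/4)\ge1/2$, and $S=-1$ otherwise. In both cases
$g(S/4)\ge1/2$, and by log-concavity, $g\ge1/2$ between $0$ and $S/4$. Let
$r=1/2$ on that interval and $r=0$ elsewhere. Then $0\le r\le g$,
$\int r=1/8$, and $SU/4$ has density $r/\int r$.

\emph{The proposal.} Draw $Y_1,\dots,Y_9$ from $h$ and $U_1,\dots,U_8$
uniformly from $(0,1)$, all independently. Let $Y$ be the first of
$Y_1,\dots,Y_8$ that passes the test
\[
4U_ih(Y_i)\le g(Y_i)-r(Y_i),
\]
and let $Y=Y_9$ if none does. As $0\le g-r\le4h$, the probability that $Y_i$
passes and lies in a Borel set $B$ is $\frac14\int_B(g-r)$. In particular,
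each test fails with probability $\theta=1-\frac14\cdot\frac78=\frac{25}{32}$,
regardless of $g$. Hence $Y$ has the explicit density
\begin{equation}\label{eq:q}
q=(1+\theta+\dots+\theta^7)\,\frac{g-r}{4}+\theta^8h .
\end{equation}
Using $h\ge(g-r)/4$ and then $\theta^3=15625/32768<1/2$, we find
\[
q\ge(1+\theta+\dots+\theta^8)\,\frac{g-r}{4}
=\frac87\,(1-\theta^9)\,(g-r)\ge g-r .
\]
So (i) and (ii) hold for $g$, and Algorithm \ref{alg:generic} returns a
variate with density $g$. The whole procedure is a fixed finite list of
operations, and the only values of the density it uses are $f(m)$, $g(1/4)$
and $g(Y_1),\dots,g(Y_9)$.
\end{proof}

The complete generator is given below. It has no table and no loop, and it
never computes a logarithm or an exponential. The functions $g$ and $h$ are as
in the proof, $\theta=25/32$, and all uniform variates are independent.

\begin{algorithm}[H]
\caption{Table-free generator for a log-concave density with mode $m$}
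\label{alg:main}
\begin{algorithmic}[1]
\State $M\gets f(m)$
\State $S\gets1$ if $g(1/4)\ge1/2$, and $S\gets-1$ otherwise
\State draw $U$, $V$, $U_1,\dots,U_8$, $V_1,\dots,V_9$, $W_1,\dots,W_9$
       uniformly from $(0,1)$
\State $Y_i\gets(2W_i-1)/V_i$ and
       $D_i\gets g(Y_i)-\frac12\mathbf 1_{\{0\le SY_i\le1/4\}}$,
       $1\le i\le9$
\State $J\gets$ the least $i\le8$ with $4U_ih(Y_i)\le D_i$, or $9$ if there
       is none
\If{$U\bigl(\frac87(1-\theta^8)D_J+\theta^8h(Y_J)\bigr)\le D_J$}
\State return $m+Y_J/M$
\Else
\State return $m+SV/(4M)$
\EndIf
\end{algorithmic}
\end{algorithm}

The candidates after the $J$-th are never used. If they are skipped, the
expected number of evaluations of $f$, set-up included, is
$2+(1+\theta+\dots+\theta^8)<6.1$.

\begin{remark}
\textsc{Earlier work.}
Apart from the count of evaluations, Theorem \ref{thm:main} is Devroye's
\cite{D26}, and the rescaling by $f(m)$ comes from \cite{D84}. Inequality
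\eqref{eq:sub} is the familiar subadditivity of a concave function that
vanishes at the origin. The envelope \eqref{eq:upper} is also known: it
underlies Leydold's universal version \cite{Leydold} of the ratio-of-uniforms
method of Kinderman and Monahan \cite{KM}. Greaves \cite{Greaves} converts a
very tight rejection algorithm for the gamma law into a one-candidate
acceptance-complement algorithm by subtracting a small triangle from the
target. The idea of testing a fixed number of candidates and then restoring
exactness by a draw from a residual law appears in the work of Sun et al.\
\cite{SpecTr} on speculative decoding. There, the residual is whatever the
tests leave over, and it is computed by summation over a finite alphabet. A
black box on $\RR$ does not permit such a computation, so we fix the residual
first and adapt the tests to it.
\end{remark}

\begin{remark}
\textsc{Batch simulation.}
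When many variates are needed from the same $f$, the grid of \cite{D26} has an
advantage: once its table is stored, the proposal is drawn without the black
box, and a variate costs at most one evaluation. If a larger table is
acceptable, then \eqref{eq:upper} also gives a quick justification of that
design. Cut $[-4,4]$ into cells of length $1/4$. On each cell, let $r$ and $Q$
be the smaller and the larger of the two endpoint values of $g$. For $|x|>4$,
put $r(x)=0$ and $Q(x)=1/x^2$. Then $r\le g\le Q$, and $\int r>0$ because
$g(S/4)\ge1/2$. On each side of the origin, the cells contribute at most $1/4$
to $A=\int(Q-r)$, by telescoping, and the tail contributes $1/4$. Thus
$A\le1$, and $q=Q-r+(1-A)h$ satisfies (ii). Both $q$ and $r/\int r$ are
mixtures, with known weights, of a fixed number of laws, each of which is
uniform, or that of $\pm4/U$, or $h$.
\end{remark}

\section{Extensions}

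Log-concavity served only to supply $h$ and $r$. Let $f$ be any density on
$\RR^d$, and suppose that $0\le r\le f\le ch$, where $h$ is a density and the
constants $c$ and $\varepsilon=\int r\in(0,1)$ are known. Form the proposal as
before, with $k$ candidates in place of nine and $c$ in place of $4$. Each
test now fails with probability $\theta=1-(1-\varepsilon)/c$, and the
computation after \eqref{eq:q} gives
\[
q\ge\frac{1-\theta^k}{1-\varepsilon}\,(f-r).
\]
Since $\theta^k\le e^{-k(1-\varepsilon)/c}$, condition (ii) holds as soon as
\[
k\ge\frac{c}{1-\varepsilon}\,\log\frac1\varepsilon .
\]
Therefore, if $h$ and $r/\varepsilon$ can be evaluated and sampled in bounded
time, then $f$ can be sampled exactly in bounded time, however large the area
between $r$ and $ch$ may be. The same argument applies to discrete laws. As in
Theorem \ref{thm:main}, the black box must return the normalized density,
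because $\int f=1$ is what determines $\theta$.

\section{Appendix: Validity of the acceptance-complement method}

Fix a Borel set $B$. Since $0\le f-r\le q$, the probability that Algorithm
\ref{alg:generic} accepts $Y$ and that $Y\in B$ is $\int_B(f-r)$. Taking
$B=\RR$ shows that the second branch is reached with probability $\int r$. The
output therefore lies in $B$ with probability
\[
\int_B(f-r)+\Bigl(\int r\Bigr)\,\frac{\int_Br}{\int r}=\int_Bf .
\]

\end{document}
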